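\documentclass[a4paper,fleqn]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\val}{val}

\title{Exact separable representations and stable time-adaptive H\'enonNets\\ for non-separable Hamiltonian systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
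The approximation theorems of Janik and Benner for time-adaptive H\'enonNets cover separable Hamiltonians $K(p,t)+V(q,t)$ of class $C^2$. We determine how much smoothness compensates for a lack of separability. If an arbitrary Hamiltonian is of class $C^k$ with $k>5$, then on a compact set each of its flow maps is \emph{exactly} the time-one map of a separable Hamiltonian that is smooth in $t$ and $C^2$ in $(p,q)$. For $k<5$ this is false in every dimension. With six or more degrees of freedom it is false even if the dependence on $t$ is merely integrable. The same threshold governs H\'enonNets whose potentials receive the step size as an input. For $k>5$ they reach accuracy $\epsilon$ on a whole interval of step sizes with $(\log(1/\epsilon))^{O(1)}$ layers, while the product of the Lipschitz bounds of all layers stays bounded. For $k<5$ and six or more degrees of freedom, this product can be forced to grow like a power of $1/\epsilon$, whatever the depth and the width. The construction runs a Reed--Muller decoder in the fine digits of the phase space variables. The obstruction combines a localized Calabi invariant with random sampling of layers.
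\end{abstract}

\section{Introduction}
Most explicit symplectic methods alternate two kinds of shear maps, generated by functions of the momentum and by functions of the position. This applies to splitting methods \cite{HLW} as well as to SympNets \cite{Jin} and H\'enonNets \cite{Burby}. Such methods are therefore tied to separable Hamiltonians. Janik and Benner \cite{JBsymp,JB} made both network types time-adaptive and proved that they approximate the flows of $K(p)+V(q)$ and of $K(p,t)+V(q,t)$ for $K,V\in C^2$. They also showed that the derivative of their networks at step size zero is always a separable vector field, and they asked how non-separable systems could be treated.

Qualitative answers are available. Compositions of shears are dense among Hamiltonian maps by the theorems of Turaev \cite{Tur} and of Berger and Turaev \cite{BT}, which also lead to approximate controllability of mechanical Liouville equations \cite{KPS}. SympFlows \cite{SympFlow} let the potentials depend on the step size and approximate the flow of any $C^2$ Hamiltonian uniformly. Tapley \cite{Tap} and He \cite{He} use larger families of layers. The density theorems for shears generate the non-separable terms through commutators. They bound neither the number of layers nor the accumulated Lipschitz constants. Bounds of the second kind are known to be a serious issue for invertible networks \cite{KMR,LPSR}. They are also what allows one to pass from a sequence of networks to an actual separable system. In the separable case they come for free, because the networks of \cite{JB} imitate the symplectic Euler method.

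This work shows that the loss of separability costs exactly three derivatives. Let $d$ be the number of degrees of freedom and let $H\in C^k$.
\begin{itemize}
\item If $k>5$, each flow map of $H$ coincides on a given compact set with the time-one map of some $K(p,t)+V(q,t)$ with $K,V\in C^\infty([0,1];C^2)$ (Theorem~\ref{thm:exact}). Moreover, the whole flow is approximated by time-adaptive H\'enonNets with polylogarithmic depth and bounded Lipschitz product (Theorem~\ref{thm:net}).
\item If $k<5$, both statements fail in every dimension. For $d\ge6$, they fail even if the time dependence is only integrable and the depth is unrestricted (Theorem~\ref{thm:lower}).
\end{itemize}
In the language of control theory, this is an exact controllability result with a sharp loss of derivatives. The closest exact result we know is that of Agrachev and Caponigro \cite{AC} for the full diffeomorphism group. It holds in the $C^\infty$ category, and its controls depend on all variables.

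The number five has a short heuristic explanation. At frequency $\lambda$, a Hamiltonian has $\lambda^{2d}$ coefficients. Potentials in $d$ variables need the frequency $\nu=\lambda^2$ to store them. With a bounded Hessian, such an oscillation has amplitude $\nu^{-2}$, and its average effect at frequency $\lambda$ is smaller by another factor $\lambda/\nu$. This leaves $\lambda\nu^{-3}=\lambda^{-5}$.

Several ideas in the proofs are borrowed. Decoding a polynomial along lines goes back to \cite{BF,BFLS}, and its use on registers with unknown content follows Cook and Mertz \cite{CM}. Comparing metric entropies to rule out superpositions is Vitushkin's method \cite{Vit}, and the sampling argument is Maurey's \cite{Pis}. Lemma~\ref{lem:calabi} localizes the classical identity between two formulas for the Calabi invariant \cite{Cal,MS}.

Sections~\ref{sec:not} and~\ref{sec:ham} collect notation and standard facts. Section~\ref{sec:nets} describes the networks. The positive results are proved in Section~\ref{sec:cap} and the negative ones in Section~\ref{sec:lim}. Section~\ref{sec:conc} lists what remains open.

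\subsection{Notation}\label{sec:not}
For non-integer $k$, we write $C^k$ for the H\"older class. Matrices carry the spectral norm. We write $a\lesssim b$ if $a\le Cb$ with a constant independent of the frequency parameters. For $\lambda\ge1$ let
\[
\norm{f}_{\lambda,r}:=\max_{\abs\alpha\le r}\lambda^{-\abs\alpha}\sup\abs{D_x^\alpha f},
\]
where the supremum includes time and all other parameters. The statement $f=O_\lambda(a)$ means $\norm f_{\lambda,r}\le C_r a$ for every $r$. The set of neural networks with $n$ inputs, one hidden layer and activation $\sigma$ is denoted by $\Sigma_n(\sigma)$. Throughout, $W\subseteq\R^{2d}$ is compact.

\subsection{Hamiltonian systems}\label{sec:ham}
For $x=(p,q)\in\R^{2d}$, a Hamiltonian $F(x,t)$ defines the system
\[
\dot x=X_F(x,t):=J^{-1}\nabla F=(-\nabla_qF,\nabla_pF),
\]
whose flow from time $0$ to time $t$ is $\phi_F^t$. We put $\omega=\sum_j dp_j\wedge dq_j$ and $\{f,F\}=\nabla_qf\cdot\nabla_pF-\nabla_pf\cdot\nabla_qF$. Thus $\omega(X_F,\cdot)=-dF$. The following facts are used repeatedly.
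\begin{itemize}
\item[(F1)] The path $\phi_F^t\circ\phi_G^t$ is generated by $F+G\circ(\phi_F^t)^{-1}$, and $(\phi_G^t)^{-1}\circ\phi_F^t$ is generated by $(F-G)\circ\phi_G^t$. For a symplectic map $\Gamma$ we have $\phi^t_{F\circ\Gamma}=\Gamma^{-1}\circ\phi_F^t\circ\Gamma$.
\item[(F2)] A symplectic map $\Gamma$ preserves volume and satisfies $\norm{(D\Gamma)^{-1}}=\norm{D\Gamma}\ge1$. Hence $(\Div Y)\circ\Gamma=\Div(\Gamma^*Y)$, where $\Gamma^*Y:=(D\Gamma)^{-1}Y\circ\Gamma$.
\item[(F3)] Replacing $x$ by $\lambda x$ and $F$ by $\lambda^2F(\cdot/\lambda)$ preserves Hamilton's equations and the size of Hessians. The variational equations in these coordinates give two estimates for $\abs t\le1$. If $\int\norm{D^2F(\cdot,t)}_{\lambda,r}\,dt\le C_r$ for all $r$, then composition with $(\phi_F^t)^{\pm1}$ and pullback by it are bounded in every norm $\norm\cdot_{\lambda,r}$. If $F=O_\lambda(a\lambda^{-2})$ with $a\le1$ and $Z=O_\lambda(y)$, then $(\phi_F^t)^*Z-Z=O_\lambda(ay)$.
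\end{itemize}
If $U$ depends only on $p$ or only on $q$, we call $S_U:=\phi_U^1=\id+X_U$ the \emph{shear} with potential $U$. A \emph{word} is a finite composition of shears. It is the flow of a Hamiltonian that is piecewise constant in time, so (F3) applies to it.

\section{H\'enonNets}\label{sec:nets}
\subsection{Generalized time-adaptive H\'enonNets}
In their discussion of non-separable systems, Janik and Benner \cite[Section~3.2.2]{JB} allow each H\'enon-like map to have its own potential, which may depend on the step size $h$. We use this architecture and include the initial time $t$, as in their non-autonomous networks.

\begin{definition}[Generalized T-H\'enonNets]
For $V\in\Sigma_{d+2}(\sigma)$ and $\eta\in\R^{2d}$ let
\[
\mathcal H_{V,\eta}\left(h,t,\begin{pmatrix}p\\q\end{pmatrix}\right)=\begin{pmatrix}h\nabla_pV(h,t,p)-q\\p\end{pmatrix}+\eta .
\]
A \textbf{generalized T-H\'enonNet} with $m$ layers is a map $\psi(h,t,\cdot)=\mathcal H_{V_{4m},\eta_{4m}}(h,t,\cdot)\circ\dots\circ\mathcal H_{V_1,\eta_1}(h,t,\cdot)$.
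\end{definition}

We have $\mathcal H_{V,0}=J^{-1}\circ S_{-hV}$ and $J^4=I$, and conjugation by $J$ exchanges the two types of shears. For fixed $(h,t)$, a network is therefore a composition of $4m$ shears and of translations. Conversely, a shear of either type is one layer with zero shifts and three zero potentials.

\subsection{Stable H\'enonNets}
\begin{definition}[Lipschitz product]
Fix $(h,t)$. Let $\kappa_i$ be the maximum of $\norm{hD_p^2V_i(h,t,\cdot)}$ over the convex hull of the arguments that the $i$-th potential receives for inputs in $W$. The \textbf{Lipschitz product} of the network is
\[
\Lambda:=\prod_{i=1}^{4m}(1+\kappa_i).
\]
\end{definition}

For inputs in $W$, this number bounds the Jacobian of every block of consecutive layers and of its inverse. We call a sequence of networks \emph{stable} if $\Lambda$ stays bounded. For the symplectic Euler method applied to $K(p)+V(q)$, we have $\Lambda\le\exp(h\norm{D^2K}_\infty+h\norm{D^2V}_\infty)$ for any number of substeps.

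\section{Theory of stable T-H\'enonNets}
\subsection{Approximation capabilities}\label{sec:cap}
The goals of this subsection are Theorems~\ref{thm:exact} and~\ref{thm:net}. We first state two known results that enter the proofs.

\begin{theorem}[\cite{HSW}]\label{thm:hsw}
Let $\sigma\in C^2(\R)$ be $2$-finite, i.e., $0<\int\abs{\sigma''}<\infty$, as is the case for $\tanh$. Then every function in $C^2(\R^n)$ can be approximated in $C^2$ on any compact set by elements of $\Sigma_n(\sigma)$.
\end{theorem}

\begin{theorem}[\cite{Suz,Yos}, see also {\cite[Sections II.4--5]{HLW}}]\label{thm:suz}
For every $N$ there is $C_N$ with the following property. For every $I$ there are indices $\iota_j\in\{1,\dots,I\}$, each occurring at most $C_N$ times, and real numbers $\abs{c_j}\le C_N$, such that for all smooth autonomous $G_1,\dots,G_I$ the composition of the maps $\phi_{G_{\iota_j}}^{c_j\tau}$ equals $\phi^\tau_{G_1+\dots+G_I}+O(\tau^{N+1})$.
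\end{theorem}

We work on the torus $\R^{2d}/\Z^{2d}$ until further notice. Fix $5<k<6$ and put $\gamma=(k-5)/25$ and $N=\lceil20/\gamma\rceil$. For large $\lambda$ we define
\begin{align*}
&s=\lambda^{-\gamma},\qquad y=\lambda^{-k-1},\qquad \mu=8\lceil\lambda^{1+\gamma}\rceil,\qquad\delta=1/\mu,\\
&b=\lceil(\log\lambda)^{3/\gamma}\rceil,\qquad l=\lceil\log_b\mu\rceil,\qquad L=dl,\qquad B\text{ a prime in }(Lb,2Lb],\\
&M=(B(L+1))^l,\qquad \rho=(4M\mu\lceil\lambda^\gamma\rceil)^{-1},\qquad\Omega=2\pi\lceil\lambda^\gamma\rceil/\rho\in2\pi\mathbb N .
\end{align*}
Then $L\le\log\lambda$ and $B(L+1)\le b^{1+\gamma}$, so $\mu\le M\le(b\mu)^{1+\gamma}\lesssim\lambda^{1+3\gamma}$. It follows that
\begin{equation}\label{eq:scales}
4\rho M\le s\delta,\qquad(\Omega\rho)^{-1}\le s,\qquad\mu^2\le\Omega\lesssim\lambda^{2+6\gamma},\qquad y\Omega^3\lesssim s^7 .
\end{equation}
We call a word \emph{small} if it has at most $(\log\lambda)^C$ shears, all with periodic potentials satisfying $D^2U=O_\Omega(s)$. By (F3), composition with a small word is bounded in the norms $\norm\cdot_{\Omega,r}$.

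\subsubsection{Reading one bit per cell}
Let $\mathcal Z$ be one of the $8^{2d}$ cosets of $8\delta\Z^{2d}$ in the grid $\delta\Z^{2d}/\Z^{2d}$. For $z=(z_p,z_q)\in\mathcal Z$ let $Q_z=\{x:\abs{x-z}_\infty<\delta\}$. Let $\beta:\mathcal Z\to\{0,1\}$ be arbitrary. We also regard $\beta$ as the function that equals $\beta(z)$ on $Q_z$. Fix $\chi\in C_c^\infty((-1,1)^d)$ with $\sum_{n\in\Z^d}\chi(\cdot-n)=1$, and $\hat\chi\in C_c^\infty((-2,2)^d)$ with $\hat\chi=1$ on $[-1,1]^d$.

The next lemma stores $\beta$ in potentials that depend only on $q$. A small word can translate the fine digits of $q$, but it cannot erase them. The stored bit must therefore be readable from every starting address.

\begin{lemma}\label{lem:decode}
Let $\zeta=e^{2\pi\ii/B}$. There are $4^d(L+1)$ functions $\chi_c(q)=O_\Omega(1)$ with sum $1$, and small words $\Gamma_c$, such that
\[
e^{\ii\Omega p_1}\circ\Gamma_c=\zeta^{\beta(z)}e^{\ii\Omega p_1}\qquad\text{at all }(p,q)\in Q_z\text{ with }\chi_c(q)\ne0 .
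\]
The $\chi_c$ and the number and types of the shears do not depend on $\beta$.
\end{lemma}

\begin{proof}
\emph{Addresses.} Write each component of $n\in(\Z/M)^d$ with $l$ digits in base $B(L+1)$. This gives $L$ digits $n^{(1)},\dots,n^{(L)}$. For an offset $o\in\{0,\dots,L\}$ put
\[
\val_o(n):=\Bigl(\Bigl\lfloor\frac{n^{(j)}+o}{L+1}\Bigr\rfloor\bmod B\Bigr)_{j=1}^L\in\F_B^L .
\]
Call $o$ good for $n$ if $n^{(j)}+o\not\equiv-1\pmod{L+1}$ for all $j$. Each digit excludes one offset, so there is a least good offset $o(n)$. For $w\in\F_B^L$ let $\langle w\rangle\in\{0,\dots,M-1\}^d$ have the digits $(L+1)w_j$, with $0\le w_j<B$. Every carry in the sum $n+\langle w\rangle$ is $0$ or $1$. For a good offset it does not affect the floors, and so
\begin{equation}\label{eq:add}
\val_{o(n)}(n+\langle w\rangle)=\val_{o(n)}(n)+w .
\end{equation}
For $c=(n_0,o)$ with $n_0\in\{0,1,2,3\}^d$, put $q_n=\rho(n_0+4n)$ and
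\[
\chi_c(q):=\sum_{n\in\Z^d:\ o(n)=o}\chi((q-q_n)/\rho).
\]
These functions sum to $1$. They are periodic because $1/(4\rho M)$ is an integer.

\emph{The code.} Since $b^L\ge\mu^d$, there is an injection $z_p\mapsto w(z_p)\in\{0,\dots,b-1\}^L$. For each $z_q$, interpolation gives a polynomial $P_{z_q}$ over $\F_B$, of degree less than $b$ in each of $L$ variables, with $P_{z_q}(w(z_p))=\beta(z_p,z_q)$. Its total degree is less than $B-1$. A univariate polynomial of degree less than $B-1$ sums to zero over $\F_B$. Hence
\begin{equation}\label{eq:line}
-\sum_{a\in\F_B\setminus\{0\}}P_{z_q}(w+aw')=P_{z_q}(w)\qquad\text{for all }w,w'\in\F_B^L .
\end{equation}

\emph{The shears.} Fix $c=(n_0,o)$ and $a\neq0$. If $\abs{q_n-z_q}_\infty\le3\delta$ for some $z_q$, which is then unique, let $T_a(n)\in\{0,\dots,B-1\}$ represent $-P_{z_q}(a\val_o(n))$. Otherwise let $T_a(n)=0$. Define the periodic potentials
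\begin{align*}
A_a(p)&=\sum_{z_p}\hat\chi\Bigl(\frac{p-z_p}{2\delta}\Bigr)\,4\rho\,\langle w(z_p)/a\rangle\cdot(p-z_p),\\
E_a(q)&=-\frac{2\pi}{B\Omega}\sum_nT_a(n)\,\hat\chi\Bigl(\frac{q-q_n}{\rho}\Bigr)(q-q_n)_1 .
\end{align*}
In each sum the supports are disjoint. By \eqref{eq:scales}, both Hessians are $O_\Omega(s)$. Let $\Gamma_c$ be the composition of the $B-1$ maps $S_{-A_a}\circ S_{E_a}\circ S_{A_a}$.

Let $(p,q)\in Q_z$ with $\abs{q-q_n}_\infty<\rho$ and $o(n)=o$. The first shear of such a triple translates $q$ to within $\rho$ of $q_{n'}$, where $n'=n+\langle w(z_p)/a\rangle$. This node lies within $3\delta$ of $z_q$. The second shear adds $2\pi T_a(n')/(B\Omega)$ to $p_1$. All these increments together are at most $2\pi B/\Omega\le\delta$. Thus $p$ stays in the region where $\nabla A_a$ is constant, and the third shear restores $q$. By \eqref{eq:add} and \eqref{eq:line},
\[
\sum_{a\ne0}T_a(n')\equiv-\sum_{a\ne0}P_{z_q}\bigl(w(z_p)+a\val_o(n)\bigr)\equiv\beta(z)\pmod B .\qedhere
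\]
\end{proof}

Three Poisson brackets now turn this rapidly oscillating signal into a slowly varying Hamiltonian.

\begin{lemma}\label{lem:bracket}
Let $u(p),v(q)=O_\mu(1)$ be real, with $\operatorname{supp}u\times\operatorname{supp}v\subseteq\bigcup_zQ_z$, and let $1\le j\le2d$. There is a real function $\tilde m=\beta uv+O_\mu(1/\lambda)$ such that
\[
\partial_{x_j}\tilde m=\sum_\iota f_\iota\circ\Gamma_\iota+O_\Omega(LB\Omega s^N).
\]
The sum has $O(L)$ terms, the $\Gamma_\iota$ are small words, and each $f_\iota$ is $\cos\Omega x_j$ or $\sin\Omega x_j$ times a constant of size $O(B\Omega s^{-3})$. In the sum, only the potentials of the $\Gamma_\iota$ depend on $\beta$.
\end{lemma}

\begin{proof}
By permuting the degrees of freedom and conjugating by $J$, we may assume $x_j=p_1$. Put
\begin{align*}
&f_c=\frac{e^{\ii\Omega p_1}\circ\Gamma_c-e^{\ii\Omega p_1}}{\zeta-1},\\
&U_1^c=\Omega^{-2}\chi_cv\,e^{\ii\Omega q_1},\qquad U_2=\Omega^{-2}u\,e^{-\ii\Omega p_1},\qquad U_3=-\ii\Omega^{-2}e^{-\ii\Omega q_1}.
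\end{align*}
The bracket $\{\{f_c,U_1^c\},U_2\}$ is supported in the closure of the open set $\{u\chi_cv\ne0\}$, and on this set $f_c=\beta e^{\ii\Omega p_1}$. We may therefore substitute this expression for $f_c$ and then sum over $c$. Let $\tilde v=v+\partial_1v/(\ii\Omega)$ and let $e_1$ be the first unit vector. Direct computation gives
\[
\sum_c\{\{f_c,U_1^c\},U_2\}=\beta m\,e^{\ii\Omega q_1},\qquad m=\Bigl(\tilde ve_1+\frac{\nabla\tilde v}{\ii\Omega}\Bigr)\cdot\Bigl(ue_1-\frac{\nabla u}{\ii\Omega}\Bigr)=uv+O_\mu(\mu/\Omega),
\]
and consequently
\[
\Omega\sum_c\{\{\{f_c,U_1^c\},U_2\},U_3\}=\partial_{p_1}(\beta m).
\]
Let $\tilde m=\operatorname{Re}(\beta m)$. Splitting all factors into real and imaginary parts writes $\partial_{p_1}\tilde m$ as a combination of $O(L)$ brackets with coefficients $O(B\Omega)$. Each has the form
\[
\{\{\{f\circ\Gamma,U_1\},U_2\},U_3\}=\partial_{t_1}\partial_{t_2}\partial_{t_3}\big|_{t=0}\ f\circ\Gamma\circ S_{t_1U_1}\circ S_{t_2U_2}\circ S_{t_3U_3}.
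\]
Here $f$ is $\cos\Omega p_1$ or $\sin\Omega p_1$, the word $\Gamma$ is $\Gamma_c$ or $\id$, and the potentials $U_i=O_\Omega(\Omega^{-2})$ are now real. For $\abs t_\infty\le1$, all $t$-derivatives of the composition on the right are $O_\Omega(1)$. Replace the mixed derivative by that of the interpolation polynomial on the grid $s\{0,\dots,N+2\}^3$. This formula has weights $O(s^{-3})$ and is exact in total degree $N+2$, so its error is $O_\Omega(s^N)$. At the grid points, the words that occur are small.
\end{proof}

\subsubsection{Factorization into shears}
Let $\Theta\subseteq\R^2$ be a compact rectangle of parameters $\theta$. In Lemmas~\ref{lem:factor} and~\ref{lem:tree}, all maps and potentials depend continuously on $\theta$, whereas the number and types of the shears do not.

\begin{definition}
The class $\cE(\lambda)$ consists of the maps $\phi_F^1$ with $F=\Div Y$, where $(t,\theta)\mapsto Y$ is continuous with values in $C^7$ and $\norm Y_{\lambda,7}\le\lambda^{-k-1}$.
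\end{definition}

\begin{lemma}\label{lem:factor}
There is $\lambda_0=\lambda_0(d,k)$ such that every $g\in\cE(\lambda)$ with $\lambda\ge\lambda_0$ factors as
\[
g=\psi\circ g'\circ g'',\qquad\psi\text{ a small word},\quad g'\in\cE(\Omega),\quad g''\in\cE(\mu).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: discretization.} Let $g$ be generated by $\Div Y$ and put $\bar Y=\int_0^1Y\,dt$. Let $\Pi Y$ be obtained by patching the Taylor polynomials of degree $6$ at the points $z\in\delta\Z^{2d}$ with the partition of unity $\chi((p-z_p)/\delta)\chi((q-z_q)/\delta)$. The operator $\Pi$ is linear, and
\begin{equation}\label{eq:pi}
\norm{Y-\Pi Y}_{\mu,7}\lesssim(\lambda/\mu)^7y\le s^7y,\qquad\Pi Y=O_\mu(y).
\end{equation}
We sort the terms by cosets $\mathcal Z$ and by monomials. Each component of $\Pi\bar Y$ then becomes a sum of $O(1)$ functions that equal $c_z(\theta)u(p)v(q)$ on $Q_z$, with $\abs{c_z}\le y$ and $u,v$ as in Lemma~\ref{lem:bracket}.

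Choose a partition of unity $(\pi_n)$ on $\Theta$, made of products of hat functions and so fine that every $c_z$ varies by at most $y/\lambda$ on each support. Binary expansion at one point of each support yields bits $\beta_{n,i}^\pm(z)$ with
\[
c_z(\theta)=y\sum_n\pi_n(\theta)\sum_{0\le i\le\log_2\lambda}2^{-i}\bigl(\beta^+_{n,i}(z)-\beta^-_{n,i}(z)\bigr)+O(y/\lambda).
\]
In the $j$-th component, replace each product $\beta uv$ by the function $\tilde m$ of Lemma~\ref{lem:bracket}. This gives a vector field
\begin{equation}\label{eq:tildeY}
\tilde Y=\Pi\bar Y+O_\mu(y/\lambda).
\end{equation}
The $\pi_n$ fall into nine classes, each with pairwise disjoint supports. Within a class, we use continuous cutoffs in $\theta$ to join the potentials for different $n$ into one family of small words. Lemma~\ref{lem:bracket} and $y\Omega^3\lesssim s^7$ then give
\begin{equation}\label{eq:G}
G:=\Div\tilde Y=\sum_{\iota=1}^IG_\iota+O_\Omega(\Omega^{-2}s^N),\qquad G_\iota=f_\iota\circ\Gamma_\iota,\qquad I\le(\log\lambda)^C .
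\end{equation}
Here the $\Gamma_\iota$ are small words, and each $f_\iota=O_\Omega(\Omega^{-2}s^2)$ has mean zero and depends on one coordinate.

\emph{Step 2: splitting.} Let $\psi^\tau$ be the composition from Theorem~\ref{thm:suz} for the $G_\iota$, and put $\psi=\psi^1$. Its factors have the form $\Gamma_\iota^{-1}\circ S_{cf_\iota}\circ\Gamma_\iota$, so $\psi$ is a small word. Let $E(x,\tau)$ be the generator of $\psi^\tau$ given by (F1). Both $E$ and $\sum G_\iota$ have mean zero. By Theorem~\ref{thm:suz}, their difference is therefore $O(\tau^N)$.

Pass to the variables $\Omega x$ and $s\tau$, and multiply the Hamiltonians by $\Omega^2/s$. The $C^r$ norms of the rescaled $G_\iota$ then have a bounded sum for every $r$. Hence the rescaled $E$ has bounded derivatives in space and time for $\abs{s\tau}\le1$, uniformly in $I$ and $\lambda$. Taylor's formula gives $E-\sum G_\iota=O_\Omega(\Omega^{-2}s^{N+1})$ for $0\le\tau\le1$.

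By (F1) and \eqref{eq:G}, the map $g':=\psi^{-1}\circ\phi_G^1$ is generated by $(G-E)\circ\psi^\tau=O_\Omega(\Omega^{-2}\lambda^{-20})$. This function has mean zero. Since $\nabla\Delta^{-1}$ is convolution with an integrable kernel on the torus, it is the divergence of a field with the same bounds. As $\Omega^{k-1}\lesssim\lambda^{12}$, we obtain $g'\in\cE(\Omega)$ for large $\lambda$.

\emph{Step 3: the slow remainder.} Put $g''=(\phi_G^1)^{-1}\circ g$, and let
\[
Z=\Pi Y+\tilde Y-\Pi\bar Y=O_\mu(y),\qquad G^{[t]}=\int_0^t\Div Z(\cdot,t')\,dt'=O_\mu(\mu y).
\]
Then $G^{[1]}=G$. Let $\Gamma_t$ be the time-one map of the autonomous Hamiltonian $G^{[t]}$. By variation of constants and (F2), the path $t\mapsto\Gamma_t$ is generated by $\Div\hat Z$, where
\[
\hat Z=\int_0^1(\phi_{G^{[t]}}^{-\tau})^*Z\,d\tau=Z+O_\mu(\mu^3y^2).
\]
The last estimate is (F3). Thus $g''$ is generated by the divergence of $\Gamma_t^*(Y-\hat Z)$. From \eqref{eq:pi} and \eqref{eq:tildeY} we get
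\[
\norm{\Gamma_t^*(Y-\hat Z)}_{\mu,7}\lesssim y\,(s^7+\lambda^{-1}+\mu^3y)\lesssim ys^7 .
\]
Since $\mu^{-k-1}\gtrsim ys^{k+1}$ and $k+1<7$, we have $g''\in\cE(\mu)$ for large $\lambda$.
\end{proof}

\begin{lemma}\label{lem:tree}
Let $F(x,t,\theta)$ be continuous, periodic in $x$, and bounded in $C^{k_0}$ with respect to $x$, where $k_0>5$. There is a countable, linearly ordered family of smooth periodic shear potentials $U_i$ with levels $\lambda_i\ge3$ and the following properties.
\begin{itemize}
\item[(i)] We have $\norm{U_i}_{C^2}\lesssim\lambda_i^{-\gamma}$ for some $\gamma>0$, and the number of $i$ with $\lambda_i\le\lambda_*$ is $O((\log\lambda_*)^C)$.
\item[(ii)] The word $\psi_{\lambda_*}$ formed, in the given order, by the shears with $\lambda_i\le\lambda_*$ satisfies $\norm{\psi_{\lambda_*}-\phi_F^1}_{C^1}\lesssim\lambda_*^{-1/2}$, uniformly in $\theta$.
\end{itemize}
In particular, $\sum_i\norm{U_i}_{C^2}<\infty$.
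\end{lemma}

\begin{proof}
Choose $5<k<\min(k_0,6)$. We may assume that $F$ has mean zero. Let $F_j$ be its smooth Fourier truncation at frequency $2^j$ and let $\phi_j^t$ be the flow of $F_j$. The Littlewood--Paley estimates give $D^2F_j=O_{2^j}(1)$ and
\[
F_j-F_{j-1}=\Div Y_j,\qquad Y_j=O_{2^j}(2^{-j(k_0+1)}).
\]
The map $g_j=(\phi_{j-1}^1)^{-1}\circ\phi_j^1$ is generated by $\Div((\phi_{j-1}^t)^*Y_j)$. Hence $g_j\in\cE(2^j)$ for all $j$ beyond some $j_0$ with $2^{j_0}\ge\lambda_0$. Cutting $[0,1]$ into short intervals writes $\phi_{j_0}^1$ as a finite product of elements of $\cE(2^{j_0})$.

Apply Lemma~\ref{lem:factor} to these factors and to all $g_j$, then to the resulting remainders, and so on. This produces a sequence of binary trees. A node of level $\lambda$ carries a small word, whose shears are assigned the level $\lambda$, and it has two children of level at least $\lambda^{1+\gamma}$. The factorizations order all shears linearly. We normalize the potentials to have mean zero. There are $O(\log\lambda_*)$ roots of level at most $\lambda_*$, and all levels exceed $\lambda_*$ after $O(\log\log\lambda_*)$ generations. This proves (i).

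Let $2^j\le\lambda_*<2^{j+1}$. Then $\norm{\phi_j^1-\phi_F^1}_{C^1}\lesssim\lambda_*^{-3}$. The map $\phi_j^1$ arises from $\psi_{\lambda_*}$ by inserting $O((\log\lambda_*)^C)$ remainders of level above $\lambda_*$. Each of them moves points by $O(\lambda_*^{-4})$ and has Jacobian $I+O(\lambda_*^{-3})$. By (i), all partial products of Jacobians are bounded. Deleting the remainders therefore moves every intermediate point by $O((\log\lambda_*)^C\lambda_*^{-4})$. The third derivatives of the potentials are $O(\lambda_*^3)$ by \eqref{eq:scales}. The total Jacobian thus changes by $O((\log\lambda_*)^{2C}\lambda_*^{-1})$, which proves (ii).
\end{proof}

\subsubsection{Representation and approximation theorems}
We return to $\R^{2d}$. Let $H(x,t)$ be continuous and bounded in $C^k$ with respect to $x$ on every compact subset of $\R^{2d}\times\R$. Let $W_t$ be a compact interval. We write $\Phi(h,t,x)$ for the solution at time $t+h$ that starts from $x$ at time $t$, and we assume that it exists on $[0,T]\times W_t\times W$.

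\begin{theorem}[Exact separable representation]\label{thm:exact}
Let $k>5$. For every $(h,t)\in[0,T]\times W_t$ there are periodic potentials $K,V\in C^\infty([0,1];C^2(\R^d))$ such that $\Phi(h,t,\cdot)$ coincides on $W$ with the time-one map of the Hamiltonian $K(p,\tau)+V(q,\tau)$.
\end{theorem}

\begin{proof}
Cut $H$ off outside a neighborhood of the compact set of all trajectories under consideration. Extend it periodically and rescale the period to $1$ by (F3). Apply Lemma~\ref{lem:tree} to $F(x,\tau,\theta)=hH(x,t+h\tau)$ with $\theta=(h,t)$.

By (i), there are lengths $\ell_i=c(\log\lambda_i)^{-C-1}$ with sum $1$. Put the $i$-th interval at $[\sum_{j<i}\ell_j,\sum_{j\le i}\ell_j]$, where $<$ is the order in which the shears act. Let $\vartheta_i$ be an affinely rescaled copy of a fixed smooth bump, supported inside this interval and with integral $1$. Define
\[
K(p,\tau)+V(q,\tau):=\sum_i\vartheta_i(\tau)U_i .
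\]
For every $r$ we have $\sum_i\ell_i^{-r-1}\lambda_i^{-\gamma}<\infty$, so the series converges in $C^r([0,1];C^2)$. The partial sum over $\lambda_i\le\lambda_*$ has the time-one map $\psi_{\lambda_*}$. As $\lambda_*\to\infty$, these maps converge to $\phi^1_{K+V}$ by Gronwall's inequality, and to $\phi_F^1$ by (ii).
\end{proof}

\begin{theorem}[Approximation theorem for stable T-H\'enonNets]\label{thm:net}
Let $k>5$ and let $\sigma$ be $2$-finite. There is a constant $C$ such that for every $0<\epsilon<1/3$ some generalized T-H\'enonNet $\psi$ with at most $C(\log(1/\epsilon))^C$ layers satisfies $\psi(0,t,\cdot)=\id$ and
\[
\norm{\psi(h,t,\cdot)-\Phi(h,t,\cdot)}_{C^1(W)}\le\epsilon,\qquad\Lambda\le C\qquad\text{for all }(h,t)\in[0,T]\times W_t .
\]
\end{theorem}

\begin{proof}
Let $\Psi(h,t)$ be the word $\psi_{\lambda_*}$ from the previous proof, with $\lambda_*$ a large multiple of $\epsilon^{-2}$. It has the required length, accuracy and Lipschitz product.

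We make its potentials vanish near $h=0$. For $h\ge2h_0$, use the word $\Psi(h-2h_0,t)\circ\Psi(0,t)^{-1}$. For $h\le2h_0$, use $\Psi(0,t)\circ\Psi(0,t)^{-1}$ with all potentials multiplied by $\max(0,h/h_0-1)$. This second word is always the identity. Since $\Psi(0,t)$ is $O(\lambda_*^{-1/2})$-close to the identity in $C^1$, the error remains $O(\lambda_*^{-1/2})$ for small $h_0$.

For each potential $U$ of the new word, $U/h$ is continuous in $(h,t)$ with values in $C^2$. We smooth it in $(h,t)$ and approximate it on a large compact set using Theorem~\ref{thm:hsw}. Each shear becomes one layer with zero shifts. As there are finitely many potentials, the changes in the error and in the bound for $\Lambda$ can be made arbitrarily small.
\end{proof}

Theorem~\ref{thm:net} makes no claim about $\partial_h\psi$ at $h=0$. It is thus consistent with the obstruction found in \cite{JB}.

\subsection{Limitations}\label{sec:lim}
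We now show that the exponent $5$ cannot be lowered. The potentials of the networks may be arbitrary $C^2$ functions here, so neither the width nor the activation plays a role.

\begin{theorem}[Five derivatives are necessary]\label{thm:lower}
Let $2\le k<5$ and $h>0$, and let $W$ have non-empty interior. There are an autonomous, compactly supported $H\in C^k(\R^{2d})$ and $c_0>0$ with the following properties.
\begin{itemize}
\item[(i)] The map $\phi_H^h$ does not coincide on $W$ with the time-one map of any $K(p,t)+V(q,t)$ with $K,V\in C^\infty([0,1];C^2_{\mathrm{loc}})$.
\item[(ii)] For all small $\epsilon$, every generalized T-H\'enonNet with $m$ layers and $\sup_W\abs{\psi(h,0,\cdot)-\phi_H^h}\le\epsilon$ satisfies $m\Lambda\ge\epsilon^{-c_0}$.
\item[(iii)] If $d\ge6$, then (i) extends to $K,V\in L^1([0,1];C^2_{\mathrm{loc}})$, and in (ii) we have $\Lambda\ge\epsilon^{-c_0}$ regardless of $m$.
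\end{itemize}
\end{theorem}

The proof has three parts. We define an averaged action that is insensitive to fast oscillations. We then show that stable words, up to such oscillations, have few degrees of freedom. Finally we count.

\subsubsection{A local Calabi invariant}
Let $g_\tau=\id+e_\tau$, $0\le\tau\le2$, be the flow of a periodic Hamiltonian $G=\Div Y$, with $Y$ periodic, smooth in $x$ and piecewise smooth in $\tau$. We define its \emph{action} by
\begin{equation}\label{eq:action}
\cA_\tau:=\int_0^\tau\Bigl(\tfrac12\,\omega(e,\partial_\tau e)-G\circ g\Bigr)\,d\tau' .
\end{equation}
All integrals over $x$ below are taken over one period.

\begin{lemma}\label{lem:calabi}
For fixed $\tau$ we have $d\cA_\tau=\omega(e_\tau,dx+\frac12de_\tau)$. Moreover, for every smooth periodic function $w(x)$,
\[
\Bigl\lvert\int w\cA_2\,dx\Bigr\rvert\lesssim\int\abs w\,\abs{e_2}^2\norm{Dg_2}^{2d}dx+\int_0^2\!\!\int\abs{\nabla w}\Bigl(\abs{Y\circ g}+(\abs\cA+\abs e^2)\abs{\partial_\tau e}\Bigr)\norm{Dg}^{2d}dx\,d\tau,
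\]
with a constant depending only on $d$.
\end{lemma}

\begin{proof}
On the space of pairs $(x,e)$ consider the forms
\[
\vartheta=\omega(e,dx+\tfrac12de),\qquad\tilde\omega=\omega+d\vartheta,\qquad\Upsilon=\sum_{j=0}^d\tilde\omega^j\wedge\omega^{d-j}.
\]
The form $\tilde\omega$ is the pullback of $\omega$ under $(x,e)\mapsto x+e$. Hence $\Upsilon$ is closed, and $d(\vartheta\wedge\Upsilon)=\tilde\omega^{d+1}-\omega^{d+1}=0$. The coefficients of $\vartheta\wedge\Upsilon$ are linear in $e$ and independent of $x$. The radial homotopy in $e$ therefore gives $\vartheta\wedge\Upsilon=d\Xi$, where the $2d$-form $\Xi$ has coefficients that are quadratic in $e$ and independent of $x$.

Pull all forms back by $(x,\tau)\mapsto(x,e_\tau(x))$ and write $\hat G=G\circ g$. Hamilton's equations give $\tilde\omega=\omega+d\hat G\wedge d\tau$. So $\vartheta-\hat G\,d\tau$ is closed and restricts to zero on $\{\tau=0\}$. By \eqref{eq:action} it equals $d\cA$, which proves the first claim. Furthermore,
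\begin{align*}
&\Upsilon=(d+1)\,\omega^d+\tbinom{d+1}2\,\omega^{d-1}\wedge d\hat G\wedge d\tau,\\
&d(\cA\Upsilon-\Xi)=-(d+1)\,\hat G\,d\tau\wedge\omega^d .
\end{align*}
Multiply the second identity by $w$ and apply Stokes' theorem. The boundary term at $\tau=0$ vanishes. At $\tau=2$ we get a fixed non-zero multiple of $\int w\cA_2$, together with $\int w\,\Xi$, which is bounded by the first term of the estimate.

Three interior terms remain. By (F2), $\int w\hat G\,dx=-\int\nabla w\cdot g^*Y\,dx$. In $\cA\,dw\wedge\Upsilon$ only the second part of $\Upsilon$ contributes, and $\abs{\nabla\hat G}\le\norm{Dg}\abs{\partial_\tau e}$. In $dw\wedge\Xi$ the factor $d\tau$ must come from some $de$, which contributes $\partial_\tau e$. All three are bounded by the second term of the estimate.
\end{proof}

\subsubsection{Compression of stable words}
Increasing $k$ only strengthens Theorem~\ref{thm:lower}, so we assume $4<k<5$. Let $\lambda$ be a large power of $2$ and put
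\begin{equation}\label{eq:nu}
\nu=\lambda^{(k+7)/6},\qquad\text{so that}\qquad\nu=\lambda^{2-(5-k)/6},\qquad\lambda\nu^{-3}=\lambda^{-k-(5-k)/2}.
\end{equation}
Let $c>0$ be a small constant, to be fixed in terms of $d$ and $k$. We write $a\preceq b$ if $a\le\lambda^{Cc}b$ for large $\lambda$, with $C$ depending only on $d$. This notation absorbs constants and powers of $\log\lambda$.

\begin{definition}
Consider a word with smooth mean-zero potentials $U_i$ and a common integer period $R$, where $\operatorname{diam}W<R\le\lambda^c$. Put $\kappa_i=\norm{D^2U_i}_\infty$. The word is \textbf{admissible} if $\prod_i(1+\kappa_i)\le\lambda^c$ and at least one of the following holds.
\begin{itemize}
\item[(a)] It has at most $\lambda^c$ shears.
\item[(b)] Its potentials are alternately $\lambda^{-30}V(\cdot,j\lambda^{-30})$ and $\lambda^{-30}K(\cdot,j\lambda^{-30})$ for $0\le j<\lambda^{30}$, where the Hessians of $\partial_t^rK$ and $\partial_t^rV$ are bounded by $\lambda^c$ for $0\le r\le100/c+1$.
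\item[(c)] We have $d\ge6$.
\end{itemize}
\end{definition}

Let $P=2d+4$, and let $\norm\cdot_P$ be the $L^P$ norm in $(x,\tau)$.

\begin{lemma}\label{lem:compress}
There is a finite set $\mathcal N$ of symplectic maps, each with a specified period, such that $\log\abs{\mathcal N}\preceq\nu^d$ and the following holds. Every admissible word is joined to an element of $\mathcal N$ with the same period by a smooth path of periodic words $\psi^\tau$, $0\le\tau\le1$, such that $\partial_\tau\psi^\tau=D\psi^\tau X_F$ with $F=\Div Y$ and
\begin{equation}\label{eq:path}
\nu^3\norm Y_P+\nu^2\norm F_P+\nu\norm{\nabla F}_P+\norm{D\psi^\tau}_P\preceq1 .
\end{equation}
\end{lemma}

\begin{proof}
For a periodic potential with mean zero let
\[
[U]:=\nu^3\norm{\nabla\Delta^{-1}U}_\infty+\nu^2\norm U_\infty+\nu\norm{\nabla U}_\infty+\norm{D^2U}_\infty .
\]

\emph{Step 1: a criterion.} Let $\xi_i$ be independent random potentials, of the same type as $U_i$. Put $a_i=[\E\xi_i]$ and $Z_i=[\xi_i-\E\xi_i]$, and suppose that
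\begin{equation}\label{eq:crit}
\prod_i(1+a_i)\preceq1,\qquad Z_i\le1,\qquad\sum_i\E Z_i^2\le1 .
\end{equation}
Let $\psi^\tau$ be the word with potentials $U_i+\tau\xi_i$. We claim that \eqref{eq:path} holds with probability at least $3/4$.

Write $\psi_i^\tau$ for the composition of the first $i$ shears. The chain rule and (F2) give $\partial_\tau\psi^\tau=D\psi^\tau X_F$ with
\[
F=\sum_i\xi_i\circ\psi_{i-1}^\tau=\Div Y,\qquad Y=\sum_i(\psi_{i-1}^\tau)^*\nabla\Delta^{-1}\xi_i .
\]
Fix $(x,\tau)$ and a vector $v$, and put $M_i=D\psi_i^\tau(x)$. Given $\xi_1,\dots,\xi_{i-1}$, we have $M_iv=v'+v''$. Here $v'$ is determined, $\abs{v'}\le(1+\kappa_i+a_i)\abs{M_{i-1}v}$, and $v''$ has mean zero with $\abs{v''}\le Z_i\abs{M_{i-1}v}$. Expanding $\abs{v'+v''}^P$ to second order gives
\[
\E\abs{M_iv}^P\le(1+\kappa_i+a_i)^P(1+C\,\E Z_i^2)\,\E\abs{M_{i-1}v}^P .
\]
Hence $\max_i\E\norm{M_i}^P\preceq1$.

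Each of $\nu^3Y$, $\nu^2F$ and $\nu\nabla F$ is a sum over $i$. Its $i$-th term consists of a conditional mean, bounded by $a_i\norm{M_{i-1}}$, and a martingale difference $\Delta_i$ with $\abs{\Delta_i}\le Z_i\norm{M_{i-1}}$. The means are controlled by $\sum a_i\preceq1$. For the rest we use the Burkholder--Rosenthal inequality \cite[Theorem~21.1]{Burk},
\[
\E\Bigl\lvert\sum_i\Delta_i\Bigr\rvert^P\lesssim\E\Bigl(\sum_i\E\bigl(\abs{\Delta_i}^2\mid\xi_1,\dots,\xi_{i-1}\bigr)\Bigr)^{P/2}+\sum_i\E\abs{\Delta_i}^P .
\]
By \eqref{eq:crit} and Minkowski's inequality, the right side is at most $2\max_i\E\norm{M_i}^P$. Integration over $(x,\tau)$ and Markov's inequality prove the claim.

\emph{Step 2: truncation and rounding.} Let $U_{i,\mu}$ be the Littlewood--Paley pieces of $U_i$, for dyadic $\mu$ with $1/R\lesssim\mu\le\nu$. There are $O(\log\lambda)$ of them. Bernstein's inequalities give
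\begin{equation}\label{eq:LP}
[U_{i,\mu}]\lesssim\kappa_i(\nu/\mu)^3,\qquad\Bigl[U_i-\sum_{\mu\le\nu}U_{i,\mu}\Bigr]\lesssim\kappa_i,
\end{equation}
with constants depending only on $d$. A trigonometric polynomial of period $R$ with frequencies $O(\mu)$ has $O((R\mu)^d)$ coefficients. If it is bounded by $\lambda$, it can be rounded, with error at most $\lambda^{-20}$ in the norm $[\cdot]$, to one that is described by $O((R\mu)^d\log\lambda)$ bits.

In each case we now choose potentials $\tilde U_i$ so that $\xi_i=\tilde U_i-U_i$ satisfies \eqref{eq:crit} and the resulting map is described by $\preceq\nu^d$ bits. The set $\mathcal N$ consists of all maps with such a description.

In case (a), let $\tilde U_i$ be the rounded truncation $\sum_{\mu\le\nu}U_{i,\mu}$. Then $Z_i=0$ and $a_i\lesssim\kappa_i+\lambda^{-20}$.

In case (b), divide $[0,1]$ into $\lceil\lambda^c\rceil$ equal intervals. On each, replace $K$ and $V$ by their Taylor polynomials in $t$ of degree $\lfloor100/c\rfloor$. This changes the Hessians by at most $\lambda^{-99}$. Truncate and round the $O(\lambda^c)$ Taylor coefficients, and form the $\tilde U_i$ from the resulting functions as in (b). By \eqref{eq:LP}, we have $Z_i=0$ and $a_i\lesssim\kappa_i+\lambda^{-31}$.

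\emph{Step 3: sampling.} In case (c) the number of shears is arbitrary. We discard those with $\kappa_i=0$. Let $b_{i,\mu}$ be independent Bernoulli variables with means
\[
\pi_{i,\mu}=\min\bigl(1,\lambda^{2c}\kappa_i(\nu/\mu)^6\bigr).
\]
Let $\hat U_{i,\mu}$ be the rounding of $U_{i,\mu}/\pi_{i,\mu}$, and put $\tilde U_i=\sum_\mu b_{i,\mu}\hat U_{i,\mu}$. Since $\nu\le\lambda^2$ and $c$ is small, $\sum_\mu\pi_{i,\mu}\lambda^{-20}\le\kappa_i$. Thus \eqref{eq:LP} gives $a_i\lesssim\kappa_i$.

Only the pieces with $\pi_{i,\mu}<1$ contribute to $Z_i$. For them,
\[
[\hat U_{i,\mu}]\lesssim\lambda^{-2c}(\mu/\nu)^3,\qquad\pi_{i,\mu}[\hat U_{i,\mu}]^2\lesssim\lambda^{-2c}\kappa_i .
\]
Hence $Z_i\lesssim\lambda^{-2c}\log\lambda$ and $\E Z_i^2\lesssim\lambda^{-2c}\kappa_i\log^2\lambda$. As $\sum\kappa_i\le\lambda^c$, condition \eqref{eq:crit} holds for large $\lambda$.

The new map is determined by the ordered list of the retained pieces, with their types, frequencies and coefficients. The indices $i$ need not be recorded. The expected number of bits is at most a constant times
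\[
\log\lambda\,\Bigl(1+\sum_{i,\mu}\pi_{i,\mu}(R\mu)^d\Bigr)\preceq\nu^6\sum_{\mu\le\nu}\mu^{d-6}\preceq\nu^d,
\]
where the last step uses $d\ge6$. By Markov's inequality, some outcome has a description of length $\preceq\nu^d$ and also satisfies \eqref{eq:path}.
\end{proof}

\subsubsection{Hamiltonians without a separable representation}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For the large powers $\lambda$ of $2$, choose pairwise disjoint cubes $Q_\lambda\subseteq W$ whose side $\ell\asymp(\log\lambda)^{-2}$ is a multiple of $1/\lambda$. Divide $Q_\lambda$ into $n=(\ell\lambda)^{2d}$ cells $z+[0,1/\lambda]^{2d}$. Fix a non-zero $f\in C_c^\infty((0,1)^{2d})$ with $\int f=0$. For $\varsigma\in\{\pm1\}^n$ let
\[
H_\varsigma(x)=\lambda^{-k}\sum_z\varsigma_zf(\lambda(x-z)),\qquad\Phi_\varsigma=\phi^h_{H_\varsigma}.
\]
The map $\Phi_\varsigma$ preserves every cell. By a greedy choice and Hoeffding's inequality, there is a set $\mathcal C$ of at least $e^{n/8}$ sign patterns, any two of which differ in at least $n/4$ places.

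\emph{Claim.} If $c$ is small and $\lambda$ is large, then for some $\varsigma\in\mathcal C$ no admissible word is $\lambda^{-20}$-close to $\Phi_\varsigma$ on $Q_\lambda$.

Suppose not. By \eqref{eq:nu}, we have $\abs{\mathcal C}>\abs{\mathcal N}$ for small $c$. So two patterns $\varsigma\ne\varsigma'$ have approximating words $\psi,\psi'$ that are joined to the same element of $\mathcal N$. Concatenate the two paths to a path $\psi^\tau$, $0\le\tau\le2$, from $\psi$ to $\psi'$, and put $g_\tau=(\psi^\tau)^{-1}\circ\psi=\id+e_\tau$. Up to sign and time reversal, the generator of $g_\tau$ consists of the two functions $F$ from Lemma~\ref{lem:compress}. Since $g_\tau$ preserves volume, \eqref{eq:path} and \eqref{eq:action} give
\[
\norm{Y\circ g}_P\preceq\nu^{-3},\qquad\norm{\partial_\tau e}_P+\norm e_P\preceq\nu^{-1},\qquad\norm\cA_{P/2}\preceq\nu^{-2},\qquad\norm{Dg}_P\preceq1 .
\]

The end map $g_2=\psi'^{-1}\circ\psi$ has Lipschitz constant $\preceq1$. Write $\Phi_{\varsigma'}^{-1}\circ\Phi_\varsigma=\id+e^\circ$ and $r=e_2-e^\circ$. On $Q_\lambda$ we have
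\[
\abs r\preceq\lambda^{-20},\qquad e^\circ=hX_{H_\varsigma-H_{\varsigma'}}+O(\lambda^{3-2k})=O(\lambda^{1-k}),\qquad De^\circ=O(\lambda^{2-k}).
\]
Apply Lemma~\ref{lem:calabi} to the periodic extension of $w=\lambda^k(H_\varsigma-H_{\varsigma'})$. As $\abs w\lesssim1$ and $\abs{\nabla w}\lesssim\lambda$, H\"older's inequality yields
\begin{equation}\label{eq:upper}
\Bigl\lvert\int w\cA_2\Bigr\rvert\preceq\lambda^{2-2k}+\lambda\nu^{-3}.
\end{equation}

On the other hand, we can compute $\cA_2$ from $d\cA_2=\omega(e_2,dx+\frac12de_2)$. We have
\[
\omega(e_2,de_2)=\omega(e^\circ,de^\circ)+\omega(r,de_2+de^\circ)+d\bigl(\omega(e^\circ,r)\bigr).
\]
Integration along segments shows that on each cell
\[
\cA_2=\mathrm{const}-h\lambda^{-k}w+O(\lambda^{2-2k}).
\]
The function $w$ has mean zero on every cell, and $\int w^2\gtrsim\ell^{2d}$ by the choice of $\mathcal C$. Therefore $\lambda^{-k}\preceq\abs{\int w\cA_2}$. For small $c$ this contradicts \eqref{eq:upper} and \eqref{eq:nu}, and the claim follows.

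For each $\lambda$ pick such a pattern $\varsigma(\lambda)$, and let $H=\sum_\lambda H_{\varsigma(\lambda)}$. The summands have disjoint supports and are uniformly bounded in the H\"older space $C^k$. So $H\in C^k$, and $\phi_H^h=\Phi_{\varsigma(\lambda)}$ on $Q_\lambda$.

\emph{Separable Hamiltonians.} Suppose that $\phi_H^h$ is the time-one map of $K+V$ on $W$. Cut $K$ and $V$ off outside a ball containing the trajectories, extend them periodically and subtract their means. In the situation of (i), the vector field is Lipschitz in $(x,t)$. The symplectic Euler word in (b) then has error $O(\lambda^{-30})$ and a bounded Lipschitz product. After a slight mollification in space it is admissible for large $\lambda$, which contradicts the claim.

In the situation of (iii), divide $[0,1]$ into $j$ intervals that carry equal shares of $\int(\norm K_{C^2}+\norm V_{C^2})\,dt$. Use the integrals of $V$ and $K$ over these intervals as potentials. The local errors are $O(j^{-2})$, so these words converge uniformly, and their Lipschitz products are bounded. After mollification they are admissible by (c), which is again a contradiction.

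\emph{Networks.} Given $\epsilon$, let $\lambda$ be the largest power of $2$ with $3\epsilon\le\lambda^{-20}$. Place the origin at a corner of $Q_\lambda$, which is a fixed point of $\phi_H^h$. Write the network as a composition of shears and translations, and subtract from each intermediate state the corresponding image of the origin. We obtain a word with $4m$ shears and $U_i(0)=0$, $\nabla U_i(0)=0$, which is $2\epsilon$-close to $\phi_H^h$ on $Q_\lambda$.

For inputs in $Q_\lambda$, the arguments of $U_i$ lie in a compact convex set that contains $0$, has diameter $O(\Lambda)$, and on which $\norm{D^2U_i}\le\kappa_i$. We rescale this set to unit size and apply Whitney's $C^{1,1}$ extension theorem \cite[Chapter~VI]{Stein}. It extends $U_i$ and $\nabla U_i$ to $\R^d$ with a $C\kappa_i$-Lipschitz gradient, where $C=C(d)$. A cutoff at distance $O(\Lambda)$ preserves this bound up to a constant. We then extend periodically with a period $R\lesssim\Lambda$, mollify slightly and subtract the means.

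The resulting word is $3\epsilon$-close to $\Phi_{\varsigma(\lambda)}$ on $Q_\lambda$, and its Lipschitz product is at most $\prod(1+C\kappa_i)\le\Lambda^C$. For a suitable $c'>0$, it is admissible if $m\Lambda\le\lambda^{c'}$, and also if $d\ge6$ and $\Lambda\le\lambda^{c'}$. The claim excludes both possibilities. Since $\lambda\asymp\epsilon^{-1/20}$, this proves (ii) and completes (iii).
\end{proof}

\section{Conclusions and outlook}\label{sec:conc}
On compact sets, separable non-autonomous systems of class $C^2$ produce exactly every flow map of every Hamiltonian with more than five derivatives. For such Hamiltonians, generalized T-H\'enonNets are stable universal approximators of polylogarithmic depth. The exponent five is sharp for both statements in every dimension. From six degrees of freedom on, it is also the threshold for stable approximation at any depth.

Several questions remain. We do not settle the endpoint $k=5$. For $d\le5$ we do not know the threshold when the depth is unrestricted, since the sampling argument needs $d\ge6$. We also do not know the optimal loss of derivatives when $K$ and $V$ are required to be smoother than $C^2$. Finally, the results concern existence. The exponent in the depth bound is large, the widths are not estimated, and we make no claim that training finds these networks.

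\end{document}
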